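# Low-Rank Spectral Learning as a Sequence of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza, Jiang, and Singh [2015] proved that the weighted loss of a predictive state representation obtained by low-rank spectral learning is at most the sum of the squares of the discarded singular values. Their argument establishes that an infinite sum of operators is positive semidefinite. In this paper we give a short geometric proof of the same theorem, with the same hypotheses and the same constant. We write the true weighted probabilities on the tree of observation sequences and project each subtree in turn, starting from the root. The numbers left on the tree are exactly the weighted predictions of the learned model, and the bound follows from the Pythagorean theorem.

## 1 INTRODUCTION

Predictive state representations (PSRs) describe a dynamical system through the probabilities of its future observations, and they can be learned from a singular value decomposition of a matrix of such probabilities [Boots et al., 2010, Hsu et al., 2012]. In practice only the leading singular vectors are kept. Kulesza et al. [2014] showed that this truncation can do great damage even when the discarded singular values are tiny. Kulesza et al. [2015] then proved that, if the matrix is suitably weighted and includes all tests and histories, the loss is at most the sum of the squared discarded singular values.

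Their proof is a long calculation. It expresses the loss and the bound as quadratic forms, splits and reindexes the series of operators that represents the difference, and completes a square in each term. Balle et al. [2015, 2019] studied the same truncation for weighted automata. The later paper (Section 7) obtains the bound through a canonical form, the singular value automaton, but only for matrices of finite rank.

In this paper we replace the calculation with one observation: *the learned model is what remains of the true system after a sequence of orthogonal projections, one for each history.* Each projection adds to the squared error at most the squared residual of one column of the matrix, and these residuals sum to the bound.

Bounding a product of projections in this way is a known technique. It is the successive truncation argument that Grasedyck [2010] used for hierarchical tensors and that Barthel [2025, Section 6] used for tree tensor network states. Those results concern a tensor with finitely many modes, with a separate decomposition for each cut. Our contribution is to show that a spectral PSR, which comes from one decomposition and makes predictions at every length, also arises from such a product. We are not aware of an earlier proof of the theorem along these lines.

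Sections 2 and 3 fix the notation and the loss. Section 4 states and proves the theorem, and then compares the proof with the original.

## 2 BACKGROUND

A system emits observations from a finite set $\mathcal{O}$. For a sequence $x \in \mathcal{O}^*$, let $\Pr(x)$ be the probability that the output begins with $x$, so that $\sum_{|x|=n}\Pr(x)=1$ for every $n$. The empty sequence is $\epsilon$. In a concatenation $ht$, the prefix $h$ is called a *history* and the suffix $t$ a *test*.

Square-summable functions on $\mathcal{O}^*$ are treated as column vectors in $\ell^2(\mathcal{O}^*)$, with norm $\|\cdot\|$. We write $\mathbf{1}_\epsilon$ for the indicator vector of $\epsilon$, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse of $A$.

### 2.1 Predictive State Representations

A PSR of rank $k$ is a triple $\mathcal{B}=(\boldsymbol{b}_*,\{B_o\},\boldsymbol{b}_\infty)$ with $\boldsymbol{b}_*,\boldsymbol{b}_\infty\in\mathbb{R}^k$ and one matrix $B_o\in\mathbb{R}^{k\times k}$ per observation. It computes the function

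$$
g(o_1\cdots o_n)=\boldsymbol{b}_\infty^\top B_{o_n}\cdots B_{o_1}\boldsymbol{b}_* \ . \tag{1}
$$

## 3 LOW-RANK SPECTRAL LEARNING

When $k$ is too small to represent the system, some error is unavoidable, and errors on different sequences must be weighed against each other. We use the loss of Kulesza et al. [2015].

### 3.1 Weighted Loss

Fix a weighting function $w:\mathcal{O}^*\to\mathbb{R}$ with

$$
\sum_{n=0}^\infty (n+1)\max_{|x|=n}w^2(x)<\infty \ , \tag{2}
$$

and put $f(x)=w(x)\Pr(x)$. A weighted PSR predicts $\Pr_{\mathcal{B}}(x)=g(x)/w(x)$, and its loss is

$$
\mathcal{L}(\mathcal{B})=\sum_{x\in\mathcal{O}^*} w^2(x)\,[\Pr(x)-\mathrm{Pr}_{\mathcal{B}}(x)]^2=\sum_{x\in\mathcal{O}^*}[f(x)-g(x)]^2 \ . \tag{3}
$$

If $w$ has zeros, we take the last expression as the definition, as the original proof does. Leaving out the sequences of weight zero would only reduce the loss, so the theorem covers that convention too.

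## 4 ANALYSIS

The weighted system-dynamics matrix has a row for each test and a column for each history, with entries $\hat M_{t,h}=f(ht)$. Its squared Frobenius norm is $\sum_x(|x|+1)f^2(x)$, which is finite by Equation (2). In particular, $f\in\ell^2(\mathcal{O}^*)$.

Like every matrix with square-summable entries, $\hat M$ has a singular value decomposition $\hat M=\sum_i\sigma_i\boldsymbol{u}_i\boldsymbol{v}_i^\top$, where $\sigma_1\ge\sigma_2\ge\cdots\ge 0$, the families $\{\boldsymbol{u}_i\}$ and $\{\boldsymbol{v}_i\}$ are orthonormal, and the series converges in Frobenius norm [Riesz and Sz.-Nagy, 1990]. Let $U_k$ and $V_k$ have the first $k$ vectors of these families as columns, and let $\Sigma_k=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. The orthogonal projection $Q=U_kU_k^\top$ keeps the first $k$ terms of the series, so

$$
\|(I-Q)\hat M\|_F^2=\sum_{i>k}\sigma_i^2 \ . \tag{4}
$$

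The learning algorithm uses the column $P_*=\hat M\mathbf{1}_\epsilon=f$, the row $P_\infty^\top=\mathbf{1}_\epsilon^\top\hat M$, and the matrices $P_o$ with entries $[P_o]_{t,h}=\hat M_{t,ho}$.

**Theorem 1** (Kulesza et al., 2015). *Suppose that $\hat M$ has rank at least $k$, possibly infinite. For any singular value decomposition of $\hat M$, the weighted PSR $\mathcal{B}$ with parameters*

$$
\boldsymbol{b}_*=U_k^\top P_* \ ,\qquad B_o=U_k^\top P_o\,(U_k^\top\hat M)^+ \ ,\qquad \boldsymbol{b}_\infty^\top=P_\infty^\top\,(U_k^\top\hat M)^+ \tag{5}
$$

*satisfies $\mathcal{L}(\mathcal{B})\le\sum_{i>k}\sigma_i^2$.*

Picture $\mathcal{O}^*$ as a tree with root $\epsilon$, in which the children of $h$ are the sequences $ho$. A vector $z\in\ell^2(\mathcal{O}^*)$ puts a label on every node. The labels on the subtree rooted at $h$ form another vector $z_h\in\ell^2(\mathcal{O}^*)$, given by $z_h(t)=z(ht)$. Let $S_o$ be the operator $z\mapsto z_o$ that passes to a child, so that $z_{ho}=S_oz_h$. Column $h$ of $\hat M$ is then the subtree $f_h$, and $P_o=S_o\hat M$.

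*Proof of Theorem 1.* Since $U_k^\top\hat M=\Sigma_kV_k^\top$ and $\sigma_k>0$, we have $\hat M(U_k^\top\hat M)^+=\hat MV_k\Sigma_k^{-1}=U_k$. The parameters are therefore

$$
\boldsymbol{b}_*=U_k^\top f \ ,\qquad B_o=U_k^\top S_oU_k \ ,\qquad \boldsymbol{b}_\infty^\top=\mathbf{1}_\epsilon^\top U_k \ . \tag{6}
$$

Start with the labels $z=f$. In round $n=0,1,2,\dots$, **replace $z_h$ by $Qz_h$ for each history $h$ of length $n$.** The subtrees changed within a round are disjoint.

*The rounds compute $g$.* Because $z_{ho}=S_oz_h$, induction on $n$ shows that at the end of round $n$, for every $x=o_1\cdots o_n$,

$$
z_x=(QS_{o_n})\cdots(QS_{o_1})\,Qf \ . \tag{7}
$$

By Equations (1) and (6), the label $z(x)=\mathbf{1}_\epsilon^\top z_x$ now equals $g(x)$. Later rounds change only the labels of longer sequences.

*Each replacement adds at most $\|(I-Q)f_h\|^2$ to $\|f-z\|^2$.* Outside the subtree at $h$ nothing changes. Inside it, the Pythagorean theorem gives

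$$
\|f_h-Qz_h\|^2=\|(I-Q)f_h\|^2+\|Q(f_h-z_h)\|^2\le\|(I-Q)f_h\|^2+\|f_h-z_h\|^2 \ . \tag{8}
$$

Initially $\|f-z\|^2=0$, so at the end of round $n$,

$$
\sum_{|x|\le n}[f(x)-g(x)]^2\le\|f-z\|^2\le\sum_{|h|\le n}\|(I-Q)f_h\|^2\le\|(I-Q)\hat M\|_F^2=\sum_{i>k}\sigma_i^2 \ . \tag{9}
$$

Let $n\to\infty$. $\square$

### 4.1 Comparison with the Original Proof

The two proofs share a starting point. Kulesza et al. [2015, Equation (23)] already express a single prediction through alternating shifts and projections, and our Equation (7) is that formula written with left singular vectors. Their Equations (24)–(44) and their Lemma 1 then do the work of summing the errors over all sequences.

That work arises because every sequence has its own operator product, and hence its own infinite vector of errors, of which the loss uses one coordinate. The lemma expresses the square of that coordinate as a difference between a node and its children. The differences must then be regrouped across lengths and expanded until a square appears.

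In the proof above, the vectors for all sequences are stored in the single labeling $z$, each overwriting part of its parent. The finished predictions stay in the same labeling, so there is only one number to track, $\|f-z\|^2$. The quadratic forms, the lemma, and the regrouping are no longer needed, and Equation (8) takes the place of the expansion. The argument also raises no question of convergence. Splitting a series of operators requires knowing that the pieces converge, whereas Equation (9) involves only finitely many projections of a square-summable vector.

### 4.2 An Example

To see the rounds at work, take a single observation, $w(x)=\mathbb{I}(|x|=1)$, and $k=1$. The tree is a path, $f=(0,1,0,\dots)$, and the nonzero singular values are $\sigma_1=\sigma_2=1$. One valid choice of leading vector is $\boldsymbol{u}_1=(1,1,0,\dots)/\sqrt2$. Each round then averages two adjacent labels:

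$$
(0,1,0,0,\dots)\to(\tfrac12,\tfrac12,0,0,\dots)\to(\tfrac12,\tfrac14,\tfrac14,0,\dots)\to(\tfrac12,\tfrac14,\tfrac18,\tfrac18,\dots)\to\cdots
$$

The labels settle on $g(x)=2^{-|x|-1}$. This agrees with Equation (6), which gives $\boldsymbol{b}_*=\boldsymbol{b}_\infty=1/\sqrt2$ and $B_o=1/2$. The loss is $5/6$ and the bound is $1$. With the equally valid choice $\boldsymbol{u}_1=(1,0,\dots)$, round $0$ erases every label and the loss is exactly $1$. The constant in Theorem 1 therefore cannot be improved.

### 4.3 Estimated Statistics

After Equation (6), the proof uses the singular vectors only to evaluate $\|(I-Q)\hat M\|_F^2$, so any $k$ orthonormal columns can stand in for $U_k$. We can also start the rounds from an estimate $\tilde f$. Equation (7) then holds with $\tilde f$ in place of $f$, Equation (8) is unchanged, and the initial squared error is $\|f-\tilde f\|^2$ rather than zero. This proves the following.

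**Claim 1.** *Let $\tilde f\in\ell^2(\mathcal{O}^*)$, let $\tilde U$ have $k$ orthonormal columns in $\ell^2(\mathcal{O}^*)$, and define $\tilde{\mathcal{B}}$ by Equation (6) with $\tilde f$ and $\tilde U$ in place of $f$ and $U_k$. Then*

$$
\mathcal{L}(\tilde{\mathcal{B}})\le\|f-\tilde f\|^2+\|(I-\tilde U\tilde U^\top)\hat M\|_F^2 \ .
$$

In particular, the claim applies to the output of Equation (5) on an empirical matrix $[\tilde f(ht)]_{t,h}$ that has finitely many nonzero entries and rank at least $k$.

## 5 CONCLUSION

Low-rank spectral learning amounts to projecting every subtree of the weighted system onto the leading singular subspace, from the root downward. Each projection costs at most the squared residual of one column of the weighted system-dynamics matrix. Adding these costs gives the bound of Kulesza et al. [2015] in full generality.

## References

Borja Balle, Prakash Panangaden, and Doina Precup. A canonical form for weighted automata and applications to approximate minimization. In *Proceedings of the 30th Annual ACM/IEEE Symposium on Logic in Computer Science*, 2015. arXiv:1501.06841.

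Borja Balle, Prakash Panangaden, and Doina Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 29(9), 2019. arXiv:1711.05994.

Thomas Barthel. Tree tensor network states represent low-energy states faithfully. arXiv:2512.20215, 2025.

Byron Boots, Sajid M. Siddiqi, and Geoffrey J. Gordon. Closing the learning-planning loop with predictive state representations. In *Proceedings of the 9th International Conference on Autonomous Agents and Multiagent Systems*, pages 1369–1370, 2010.

Lars Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4):2029–2054, 2010.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

Alex Kulesza, Raj Rao Nadakuditi, and Satinder Singh. Low-rank spectral learning. In *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*, pages 522–530, 2014.

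Alex Kulesza, Nan Jiang, and Satinder Singh. Low-rank spectral learning with weighted loss functions. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*, pages 517–525, 2015.

Frigyes Riesz and Béla Sz.-Nagy. *Functional Analysis*. Dover Publications, 1990.
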